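# Secrecy Under Vanishing Noise in Stochastic Control Problems with Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask whether the controller in Başar's active-learning problem retains private information when the noise masking his actions tends to zero. His preferences may follow any scalar minimum-phase linear process, whose past he recalls. The answer depends on the gain of the one-step predictor of that process. For discounted payoffs and independent shocks with densities, preferences are revealed in the limit if the discounted gain is below one, and remain partly hidden if it is above one. For Gaussian shocks and the long-run average payoff, we solve the problem over all measurable policies at every positive noise level, and show that secrecy survives exactly when the gain exceeds one. In that setting, the constant-gain form of Başar's rule is optimal only for predictors of constant modulus, and it can lose an unbounded factor for second-order autoregressions. For Gaussian shocks with discounting, we obtain a stationary policy that is optimal from its own steady state.**

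## I. Introduction

Few stochastic control problems can be solved when the control influences what is later learned. One that can was found by Başar [1] in the monetary policy model of Cukierman and Meltzer [4]; see also [2]. A policy maker has a private preference $x_t$ and profits from surprising a public which sees his actions in noise. For first-order autoregressive preferences, Başar showed that the best affine policy is a multiple of the public's error in predicting $x_t$. He gave sufficient conditions for its overall optimality and suggested an extension to ARMA processes.

The policy maker in that solution owes his secrecy entirely to the noise: as the noise disappears, the public learns his preferences. Must this be so? Or would he sometimes keep secrets under almost perfect monitoring?

We show that the answer is decided by a small-gain condition. Let $\phi(z)=\sum_{k\ge1}\phi_kz^k$ be the filter that predicts $x_t$ from its own past. Secrecy vanishes with the noise when the gain of $\phi$, suitably discounted, is below one, and survives when it is above one. A stable first-order model always falls in the first case, but many stable second-order models fall in the second.

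For Gaussian shocks and the average payoff we also find an optimal policy, for every spectrum with integrable logarithm. It applies Başar's rule to a filtered version of $x_t$. For ARMA preferences above the threshold and small noise, this filter is not causally invertible. The limiting payoff is given by a classical extremal problem for bounded analytic functions.

Several ingredients have precedents. Replacing the public's estimator by a fixed one is the idea behind the auxiliary games of [1]. Finite-horizon Gaussian signaling problems are reduced to semidefinite programs in [13]. Concealment by added noise appears in [9], and noninvertible dynamics obstruct learning in the competitive equilibria of [12]. Frequency-domain methods are applied to games without commitment in [3], [15]. The closest analog of our noiseless limit is the filtering problem of [7], where a white sequence is chosen causally and using only the newest innovation is found numerically to be suboptimal. The plan of Section IV resembles Kim's treatment of feedback capacity [10], and it uses the classical duality of [6, Ch. 8]. To our knowledge, the threshold for secrecy and the solution beyond first-order preferences are new.

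Section II states the model, and Section III proves the discounted threshold. Section IV solves the average-payoff problem. Section V treats its noiseless limit and discounted stationary policies, and Section VI concludes. The Appendix lists the facts on Hardy spaces that we use.

## II. The Mathematical Model

Power series have real coefficients unless stated otherwise, and act on sequences by convolution. We write $\int$ for the mean over the unit circle, $\langle f,g\rangle=\int f\bar g$, and $\|f\|^2=\langle f,f\rangle$.

Let $G=\sum g_kz^k\in H^2$ be outer (minimum phase), with $g_0=1$. Up to scale, $|G|^2$ can be any spectral density with integrable logarithm. For $t\ge0$, let
$$x_t=\sum_{k=0}^tg_kv_{t-k},\qquad y_t=u_t+w_t,\qquad u_t=\gamma_t(I_t,x^t,\zeta),\tag{2.1}$$
where $x^t=(x_0,\dots,x_t)$ and $I_t=y^{t-1}$. All the variables $v_t,w_t,\zeta$ are independent. The shocks $v_t$ have mean zero and uniformly bounded variances, and $w_t\sim N(0,s^2)$ with $s>0$. The maps $\gamma_t$ are Borel, with $Eu_t^2<\infty$. A policy is *deterministic* if it ignores the private randomization $\zeta$.

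The stage payoff and the *secrecy* at time $t$ are
$$r_t=E\Big[x_t(u_t-E[u_t|I_t])-\tfrac12u_t^2\Big],\qquad d_t=E\tilde x_t^2,\quad\text{where }\tilde x_t=x_t-E[x_t|y^t].$$
The *predictor* is $\phi=1-1/G$, so that $x=\phi x+v$. The model of [1] has $\phi=\rho z$; its deterministic drift affects neither $r_t$ nor $d_t$. Unlike [1], we let the controller recall past preferences, since $x_t$ need not be Markov.

Put $\hat u_t=E[u_t|I_t]$, $\nu_t=y_t-\hat u_t$, and $\mathcal F_t=\sigma(\zeta,v^t,w^{t-1})$. The innovations $\nu_t$ are mutually orthogonal, and $\nu_t-w_t$ is $\mathcal F_t$-measurable. Hence
$$2r_t=2E[x_t\nu_t]-E\nu_t^2+s^2-E\hat u_t^2.\tag{2.2}$$
As observed in [1], $r_t=E[u_t(x_t-E[x_t|I_t])-u_t^2/2]$. Therefore
$$2r_t\le E(x_t-f)^2\quad\text{for every $I_t$-measurable }f.\tag{2.3}$$

Our benchmark is the *transparent policy* $u_t=v_t$. It earns $r_t=\frac12Ev_t^2$, and without noise it would disclose $x_t$ at once.

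## III. The Discounted Problem: A Threshold for Secrecy

Fix $0<\beta<1$ and $1\le N\le\infty$, and define
$$J_N=\sum_{t=0}^N\beta^tr_t,\qquad D_N=\sum_{t=0}^N\beta^td_t,\qquad\|f\|_N^2=\sum_{t=0}^N\beta^tEf_t^2.$$
Policies must satisfy $\|u\|_N<\infty$. The transparent policy earns $J_N^0=\frac12\|v\|_N^2$.

Let $h_N$ be the operator norm of convolution by $\phi$ for $\|\cdot\|_N$. For finite $N$, it is the largest singular value of the strictly lower triangular matrix $[\beta^{(t-k)/2}\phi_{t-k}]$. For $N=\infty$, it is $\max_{|z|=\sqrt\beta}|\phi(z)|$. Convolution by $G$ is likewise bounded.

**Theorem 3.1:** Suppose that each $v_t$ has a density, not necessarily Gaussian.

i) If $h_N\le1$, every policy satisfies $J_N\le J_N^0+\frac12h_N^2\|w\|_N^2$. If $h_N<1$, every policy with $J_N\ge J_N^0$ satisfies
$$D_N\le\frac{\|w\|_N^2}{1-h_N^2}=O(s^2).$$

ii) If $h_N>1$, there is a $\delta>0$, independent of $s$, such that for every $s>0$ some deterministic policy earns $J_N\ge J_N^0+\delta$. Every policy that earns this much has $D_N\ge2\delta/h_N^2$.

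The proof rests on an energy balance.

**Lemma 3.1:** For every policy, the process $\xi=x-G\nu$ satisfies
$$2(J_N-J_N^0)=\|w\|_N^2+\|\phi\xi\|_N^2-\|\xi\|_N^2-\|\hat u\|_N^2.\tag{3.1}$$

*Proof:* Since $\xi=G(v-\nu)$,
$$\xi_t+\nu_t=(\phi\xi)_t+v_t=x_t-\sum_{k\ge1}g_k\nu_{t-k}.$$
The middle expression has second moment $E(\phi\xi)_t^2+Ev_t^2$. The last has inner product $E[x_t\nu_t]$ with $\nu_t$. Thus
$$E\xi_t^2=E(\phi\xi)_t^2+Ev_t^2-2E[x_t\nu_t]+E\nu_t^2.$$
Substitute (2.2) and sum with weights $\beta^t$. □

*Proof of Theorem 3.1:* i) By (3.1),
$$2(J_N-J_N^0)\le\|w\|_N^2-(1-h_N^2)\|\xi\|_N^2.$$
Since $\xi_t+w_t$ is $\mathcal F_t$-measurable, $\|\xi\|_N\ge\|w\|_N$. Since $(G\nu)_t$ is a function of $y^t$, $D_N\le\|\xi\|_N^2$. Both assertions follow.

ii) Take $f=\sum_{k\ge1}\phi_kE[x_{t-k}|y^{t-k}]$ in (2.3). Then $x_t-f=v_t+(\phi\tilde x)_t$, so
$$2(J_N-J_N^0)\le h_N^2D_N.$$
This gives the bound on $D_N$. It remains to construct a profitable policy, which we first do with one coin toss.

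Let $\mathcal Q(e)=\|\phi Ge\|_N^2-\|Ge\|_N^2$. Convolution by $G$ is boundedly invertible and $h_N>1$. Hence some deterministic, finitely supported sequence $a$ has $\mathcal Q(a)>0$. Let $\eta=\pm1$ be a private fair coin, and put
$$\theta_t=v_t-\varepsilon a_t\eta,\qquad\hat\eta_t=E[\eta|\theta^{t-1}],\qquad e_t=\varepsilon a_t(\eta-\hat\eta_t),$$
$$u_t=v_t-e_t=\theta_t-E[\theta_t|\theta^{t-1}].$$
The record $I_t$ is a function of $(\theta^{t-1},w^{t-1})$, and $w$ is independent of $(v,\eta)$. So $\hat u=0$ and $\xi=G(e-w)$, and (3.1) gives
$$2(J_N-J_N^0)=\|w\|_N^2+\mathcal Q(w)+\mathcal Q(e).$$
The case $\varepsilon=0$ shows that the first two terms cancel. The gain is therefore $\mathcal Q(e)/2$, whatever the value of $s$.

If $p$ is the density of $v^{t-1}$, continuity of translation in $L^1$ gives
$$E|\hat\eta_t|=\tfrac12\big\|p(\cdot+\varepsilon a^{t-1})-p(\cdot-\varepsilon a^{t-1})\big\|_{L^1}\to0\qquad(\varepsilon\to0).$$
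As $|\hat\eta_t|\le1$, it follows that $\mathcal Q(e)/\varepsilon^2\to\mathcal Q(a)$. Fix $\varepsilon$ with $\mathcal Q(e)>0$, and set $\delta=\mathcal Q(e)/4$.

To remove the coin, fix $s$. Write $e_t$ as a bounded Borel function of $(v^{t-1},\eta)$, and replace $\eta$ in this function by $\eta_k=\operatorname{sgn}\sin(kv_0)$. The functions $\operatorname{sgn}\sin(k\,\cdot)$ tend to zero weak\* in $L^\infty$, and $v_0$ has a density. Hence $EF(v^t,\eta_k)\to EF(v^t,\eta)$ whenever $F(v^t,\pm1)$ are integrable. In particular, $E[x_tu_t-u_t^2/2]$ converges to its value under the coin policy.

Let $\varphi$ be the density of $w^{t-1}$, and under the $k$th policy put
$$p_k(y)=E\varphi(y-u^{t-1}),\qquad q_k(y)=E[e_t\varphi(y-u^{t-1})].$$
The densities $p_k$ converge pointwise to a density, and hence in $L^1$. Also $|q_k|\le2\varepsilon|a_t|p_k$, and $q_k\to0$ almost everywhere because the coin policy has $\hat u_t=0$. Thus $E|\hat u_t|=\|q_k\|_{L^1}\to0$. Since $\hat u_t=-E[e_t|I_t]$ is bounded, $E[x_t\hat u_t]\to0$.

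Only finitely many stage payoffs are affected, so $J_N\to J_N^0+2\delta$ as $k\to\infty$. □

*Remark 3.1:* In [1], $h_N=\rho\sqrt\beta<1$. For a second-order autoregression, $h_\infty=\sqrt\beta\,|\phi_1|+\beta|\phi_2|$, which stability does not keep below one.

## IV. Solution to the Average-Payoff Problem

From now on $v_t\sim N(0,1)$. We maximize
$$\bar J=\liminf_{N\to\infty}\frac1N\sum_{t<N}r_t.$$

### A. The Optimal Policy

For $C=\sum c_kz^k\in H^2$, the *index policy* with filter $C$ is the deterministic linear policy
$$u_t=\theta_t-E[\theta_t|I_t],\qquad\theta=Cv.\tag{4.1}$$
The rule of [1] with constant gain $L$ is the case $C=LG$. Let $M=\sum m_jz^j$ be the outer function with
$$|M|^2=s^2+|C|^2\ \text{ on the circle},\qquad\sigma:=M(0)>0.$$
Note that $1/M\in H^\infty$.

**Theorem 4.1:** For every $s>0$, the equations
$$\sum_{j\ge0}m_jc_{j+k}=\lambda g_k\quad(k\ge0),\qquad\lambda=\|M\|^2/\sigma,\tag{4.2}$$
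have exactly one solution $C\in H^2$. Its index policy maximizes $\bar J$ over all policies, and the value is
$$V(s)=\frac{\sigma^2+s^2}2-\frac{s^2\sigma^2}{\|M\|^2}.$$
If $G=P/Q$ with polynomials of degree at most $n$, then $C=R/Q$ with $\deg R\le n$.

The proof uses four lemmas. Call $(A,B,\tau)$ *feasible* if $A,B\in H^\infty$, $\tau\ge0$, $B(0)=s$, and $|A|^2+|B|^2\le\tau^2$ on the circle. Set
$$\Psi(A,B,\tau)=\langle A,G\rangle-\tfrac12(\tau^2-s^2).$$
Each $C$ has an *associated triple* $(\sigma C/M,\ \sigma s/M,\ \sigma)$. This triple is feasible, and it determines $C=sA/B$.

**Lemma 4.1:** For every policy and finite $N$, there is a feasible triple with
$$\frac1N\sum_{t<N}r_t\le\Psi(A,B,\tau),\qquad\frac1N\sum_{t<N}d_t\le\int|G|^2(1+\tau^2-2\operatorname{Re}A).$$

*Proof:* Write $\nu(z)=\sum_{t<N}\nu_tz^t$, and similarly $v(z)$ and $w(z)$. On the circle define
$$A=\frac1NE\big[\nu(z)\overline{v(z)}\big],\qquad B=\frac1{sN}E\big[\nu(z)\overline{w(z)}\big],\qquad\tau^2=\frac1N\sum_{t<N}E\nu_t^2.$$
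By causality, $A$ and $B$ are polynomials in $z$, and $B(0)=s$. Orthogonality of the $\nu_t$ gives $E|\nu(z)|^2=N\tau^2$. The variables $v(z)/\sqrt N$ and $w(z)/(s\sqrt N)$ are orthonormal, so Bessel's inequality gives feasibility.

Since $N\langle A,G\rangle=\sum_{t<N}E[x_t\nu_t]$, the first bound follows from (2.2). For the second, recall that $d_t\le E\xi_t^2$. The variables $\xi_0,\dots,\xi_{N-1}$ are the first coefficients of $G(z)(v(z)-\nu(z))$, and Parseval's identity applies. □

**Lemma 4.2:** Equation (4.2) has a solution.

*Proof:* Give pairs in $H^\infty$ the norm $\|(A,B)\|_\infty=\operatorname{ess\,sup}(|A|^2+|B|^2)^{1/2}$. The function
$$\psi(b)=\max\Big\{\langle A,G\rangle-\tfrac12\|(A,B)\|_\infty^2:\ B(0)=b\Big\}$$
is finite and concave on $\mathbb R$. The maximum is attained by weak\* compactness. Let $(A,B)$ attain $\psi(s)$, and let $-\kappa$ be a supergradient of $\psi$ at $s$. Then $(A,B)$ maximizes $\ell-\frac12\|\cdot\|_\infty^2$ over all pairs, where
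$$\ell(A',B')=\langle A',G\rangle+\kappa B'(0).$$
Consequently, $\tau:=\|(A,B)\|_\infty\ge s$ equals the norm of $\ell$, and $\ell(A,B)=\tau^2$.

Define $\ell$ on pairs of complex polynomials by taking real parts of their coefficients, an operation that does not increase $\|\cdot\|_\infty$. The Hahn–Banach and Riesz representation theorems give a $\mathbb C^2$-valued measure $(\pi_1,\pi_2)$ of total variation at most $\tau$, with
$$\int z^k\,d\pi_1=g_k\ \ (k\ge0),\qquad\int d\pi_2=\kappa,\qquad\int z^k\,d\pi_2=0\ \ (k\ge1).$$
By the F. and M. Riesz theorem, applied to $\pi_1-\bar G$ and $\pi_2$, this measure has a density $(F_1,F_2)$, with $F_2\in H^1$. Passing to the limit along Fejér means,
$$\tau^2=\int(AF_1+BF_2)\le\int|(A,B)|\,|(F_1,F_2)|\le\tau^2.$$
Equality forces $(F_1,F_2)=\mu(\bar A,\bar B)$, with $\mu\ge0$ and $\int\mu=1$. It also forces $|A|^2+|B|^2=\tau^2$ wherever $\mu>0$.

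Now $BF_2=\mu|B|^2$ is a real function in $H^1$, so it equals the constant $\kappa s$. Since $B(0)\ne0$, $B$ is nonzero almost everywhere, and the constant is positive. Thus $\mu>0$ almost everywhere. Moreover, $1/B=F_2/(\kappa s)\in H^1$ and $|B|^{-2}=\mu/(\kappa s)\in L^1$, so $1/B\in H^2$.

Put $C=sA/B$ and $M=\tau s/B$. Then $M$ is outer, $|M|^2=s^2+|C|^2$, $M(0)=\tau$, and $\mu=|M|^2/\|M\|^2$. Finally,
$$g_k=\int z^k\mu\bar A=\frac{\tau}{\|M\|^2}\langle z^kM,C\rangle,$$
which is (4.2). □

**Lemma 4.3:** If $C$ solves (4.2), its associated triple $(A,B,\sigma)$ is the unique maximizer of $\Psi$, and the maximum is $V(s)$.

*Proof:* Using Fejér means, (4.2) gives
$$\langle fM,C\rangle=\lambda\langle f,G\rangle\qquad(f\in H^\infty).\tag{4.3}$$
Let $\mu=|M|^2/\|M\|^2$. For any feasible $(A',B',\tau)$ we obtain
$$\int\mu A'\bar A=\langle A',G\rangle,\qquad\int\mu B'\bar B=\frac{\sigma s}{\|M\|^2}\int B'M=\frac{s^2\sigma^2}{\|M\|^2}.$$
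Expanding the squares now shows that
$$2\big(V(s)-\Psi(A',B',\tau)\big)=\int\mu\Big[|A'-A|^2+|B'-B|^2+\big(\tau^2-|A'|^2-|B'|^2\big)\Big].$$
The right side is nonnegative, and vanishes exactly at $(A,B,\sigma)$. □

**Lemma 4.4:** For every $C\in H^2$, the stage payoffs of its index policy converge to the value of $\Psi$ at its associated triple.

*Proof:* Let $o_t=\theta_t+w_t$. By induction, $y^t$ and $o^t$ generate the same sigma field, and $y_t=o_t-E[o_t|o^{t-1}]$. Write $[\cdot]_t$ for truncation at degree $t$. Since $o$ is Gaussian, $y_t=(p_to)_t$, where $p_t$ minimizes
$$s^2\|p\|^2+\|[pC]_t\|^2$$
over polynomials of degree at most $t$ with $p(0)=1$. If $\sigma_t^2$ is the minimum, (2.2) gives
$$r_t=\langle[p_tC]_t,G\rangle-\tfrac12(\sigma_t^2-s^2).$$
Testing with Fejér means of $\sigma/M$ shows that $\limsup\sigma_t\le\sigma$.

As $s>0$, every subsequence has a further subsequence along which $p_t$ and $[p_tC]_t$ converge weakly in $H^2$. Comparing coefficients, the limits have the form $p$ and $pC$. Along that subsequence,
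$$\|pM\|^2=s^2\|p\|^2+\|pC\|^2\le\liminf\sigma_t^2\le\sigma^2.$$
But $pM\in H^2$ equals $\sigma$ at the origin, so $pM\equiv\sigma$. Hence $\sigma_t\to\sigma$, and $[p_tC]_t\to\sigma C/M$ weakly. □

*Proof of Theorem 4.1:* Lemma 4.2 gives existence, and Lemma 4.3 gives uniqueness. Lemmas 4.1, 4.3, and 4.4 give optimality and the value. Write $1/M=\sum b_jz^j$ and take $f=z^k/M$ in (4.3):
$$c_k=\lambda\sum_{j\ge0}b_jg_{j+k}.\tag{4.4}$$
If the coefficients of $QG$ vanish beyond degree $n$, then by (4.4) so do those of $QC$. □

By (4.4), the optimal index is a weighted sum of the controller's forecasts of his own preferences. For $g_k=\rho^k$ these are all multiples of $x_t$, and we recover the form found in [1].

### B. Optimality of the First-Order Rule

**Theorem 4.2:** Fix $s>0$. A rule $u_t=L(x_t-E[x_t|I_t])$ maximizes $\bar J$ for some constant $L$ if and only if $|\phi|$ is constant almost everywhere on the unit circle.

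*Proof:* By Lemmas 4.3 and 4.4, the rule is optimal exactly when $C=LG$ solves (4.2). This means that $L\ne0$ and, with $a=\lambda/L$,
$$H:=(M-a)\bar G\in H^1,\qquad H(0)=0.\tag{4.5}$$

Suppose that (4.5) holds. From $|M|^2=s^2+L^2|G|^2$,
$$(M-a)\bar M=\big[s^2(M-a)+L^2GH\big]/M.$$
The right side is in $H^{2/3}$ and the left is integrable, so both are in $H^1$. Hence $|M-a|^2$ is a real $H^1$ function, and equals a constant $d^2$. If $M$ is constant, then $G=1$ and $\phi=0$. Otherwise $M=a+dU$, with $d>0$ and $U$ a nonconstant inner function.

The essential range of $U$ is the whole circle. Therefore $|a+d\omega|^2-s^2\ge0$ for $|\omega|=1$, and this expression factors as $|\alpha+\alpha'\omega|^2$ with real $\alpha,\alpha'$ and $|\alpha|\ge|\alpha'|$. The outer functions $LG$ and $\alpha+\alpha'U$ have the same modulus, so they agree after a choice of sign. Then $LH=d(\alpha U+\alpha')$. With $j=U(0)$, the condition $H(0)=0$ gives
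$$G=\frac{1-jU}{1-j^2},\qquad\phi=j\,\frac{j-U}{1-jU}.$$
Thus $|\phi|=|j|$ on the circle.

Conversely, let $|\phi|=\rho$ on the circle. The function
$$\mu_0:=2\operatorname{Re}G-1=|G|^2(1-|\phi|^2)\tag{4.6}$$
is the Poisson integral of its boundary values and has mean one. So $\rho<1$, and $|\phi|\le1$ in the disk. Hence $\phi=\rho U$ with $U$ inner and $U(0)=0$.

By (4.4), condition (4.5) holds for $G_0=1/(1-\rho z)$, with some $L$ and bounded rational functions $M_0,H_0$. Compose $G_0,M_0,H_0$ with $U$. This preserves their values at zero, their boundary identities, and the outerness of $M_0$. It also preserves norms, since the powers of $U$ are orthonormal. Therefore (4.5) holds for $G=G_0\circ U$. □

## V. The Noiseless Limit, and Stationary Policies Under Discounting

### A. The Noiseless Limit

Define
$$h=\sup_{|z|<1}|\phi(z)|\le\infty,\qquad\Lambda=\max\{\langle U,G\rangle:\ U\in H^\infty,\ \|U\|_\infty\le1\}\ge1.$$

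**Theorem 5.1:** For Gaussian shocks and the average payoff, the following hold.

i) $\Lambda^2\le2V(s)\le\Lambda^2+s^2$, and $\Lambda>1$ if and only if $h>1$. The best payoff from rules $u_t=L(x_t-E[x_t|I_t])$ with constant $L$ tends to $1/2$ as $s\to0$.

ii) Let $h\le1$. If for each $s$ a policy with $\bar J\ge1/2$ is used, for example an optimal one, then
$$\lim_{s\to0}\limsup_{N\to\infty}\frac1N\sum_{t<N}d_t=0.$$

iii) Let $h>1$. There is a $\delta>0$ such that, for every $s>0$ and every optimal policy,
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}d_t\ge\delta.$$
If $G$ is rational, the optimal filter $C$ has a zero in the open unit disk for all sufficiently small $s$.

*Proof:* i) Every feasible triple satisfies
$$\Psi\le\Lambda\tau-\tfrac12(\tau^2-s^2),\tag{5.1}$$
which gives the upper bound. If $U$ attains $\Lambda$, the triple $(\Lambda U,\,s,\,\sqrt{\Lambda^2+s^2})$ gives the lower bound.

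The criterion for $\Lambda=1$ is classical (cf. [14]); we include the argument. By (4.6), $h\le1$ exactly when $\mu_0\ge0$ on the circle. Also $\langle f,G\rangle=\int\mu_0\operatorname{Re}f$ for $f\in H^\infty$. Thus $\mu_0\ge0$ implies $\Lambda=1$. Otherwise, a Fejér mean of the indicator of $\{\mu_0<0\}$ supplies a polynomial $f$ with $\operatorname{Re}f\ge0$ and $\langle f,G\rangle<0$. Then $U=e^{-\varepsilon f}$, with $\varepsilon>0$ small, shows that $\Lambda>1$.

A rule with constant gain $L\ne0$ earns $(L-L^2/2)p$, where $p$ is the limiting prediction error variance of $x_t$. We have $1\le p\le\|G\|^2$, and the proof of Lemma 4.4 gives
$$p\le\sigma^2/L^2=\exp\int\log(|G|^2+s^2/L^2).$$
The payoff is therefore at most $\sqrt s\,\|G\|^2$ when $|L|\le\sqrt s$. Otherwise it is at most $\frac12\exp\int\log(|G|^2+s)$, which tends to $1/2$ because $G$ is outer. The choice $L=1$ earns at least $1/2$.

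ii) Suppose the assertion fails. Lemma 4.1 then provides $s_n\to0$ and feasible triples with $\Psi_n\ge\frac12-\frac1n$, for which $\int|G|^2\Delta_n$ stays away from zero. Here
$$\Delta_n=1+\tau_n^2-2\operatorname{Re}A_n\ge\max\{|1-A_n|^2,\ (1-\tau_n)^2\}.$$
However, $\mu_0\ge0$ and $0\le\int\mu_0\Delta_n=1+s_n^2-2\Psi_n\to0$. So $\tau_n\to1$, and every weak\* limit point of $A_n$ equals $1$ on $\{\mu_0>0\}$. This set has positive measure, so the limit is identically $1$. Thus $\Delta_n\to0$ weak\*, and $\int|G|^2\Delta_n\to0$, a contradiction.

iii) Since $G$ is outer and $\Lambda>1$, there is a nonzero polynomial $q$ with $q(0)=0$ and $\|(1-q)G\|<\Lambda$. In (2.3), take $f=\sum q_kE[x_{t-k}|y^{t-k}]$. Then $x_t-f=((1-q)Gv)_t+(q\tilde x)_t$. For an optimal policy, the triangle inequality gives
$$\Lambda\le\sqrt{2V(s)}\le\|(1-q)G\|+\|q\|_\infty\Big(\liminf_N\frac1N\sum_{t<N}d_t\Big)^{1/2}.$$
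This proves the first assertion.

Now let $G$ be rational, and suppose that $C$ has no zeros in the disk along a sequence $s\to0$. By (5.1) and i), $\sigma\to\Lambda$. Since $\|C\|^2\ge\sigma^2-s^2$, we get $s/\|C\|\to0$. By Theorem 4.1, $C$ lies in a fixed finite-dimensional space of rational functions. Along a subsequence, $C/\|C\|$ therefore converges uniformly on the closed disk to a rational $C_*\ne0$. Hurwitz's theorem shows that $C_*$ has no zeros in the open disk, so it is outer. By Fatou's lemma,
$$\limsup\frac{\sigma}{\|C\|}\le\exp\int\log|C_*|=|C_*(0)|.$$
For $A=\sigma C/M$ this gives $|A(0)|/\sigma\to1$. As $\|A\|\le\sigma$, we have $\|A-A(0)\|\to0$. Hence $V(s)\le\sigma-\sigma^2/2+o(1)\le\frac12+o(1)$, contrary to i). □

*Example 5.1:* Let $G=(1-\rho z)^{-2}$, with $0<\rho<1$. Then $h=2\rho+\rho^2$, so secrecy survives exactly when $\rho>\sqrt2-1$. Here $\langle U,G\rangle=U(\rho)+\rho U'(\rho)$. In that range the Schwarz–Pick lemma gives Dieudonné's constant [5],
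$$\Lambda=\max_{0\le b\le1}\Big[b+\frac{\rho(1-b^2)}{1-\rho^2}\Big]=\frac{(1+\rho^2)^2}{4\rho(1-\rho^2)}.$$
As $s\to0$, the optimal policy earns $\Lambda^2$ times as much as the best constant-gain rule. This factor is about $23$ at $\rho=0.9$, and is unbounded as $\rho\to1$.

*Example 5.2:* For the moving sum $G=1+z+\dots+z^n$, the number $\Lambda$ is the largest $n$th partial sum of the coefficients of a function bounded by one. This is Landau's constant [11], $\sum_{k=0}^n\binom{2k}{k}^2/16^k$. It exceeds one for every $n\ge1$.

### B. Stationary Policies Under Discounting

Let time now run over all integers, so that $x=Gv$ is stationary and $I_t,\mathcal F_t$ contain the infinite past. For $C\in H^2$, the process $o=Cv+w$ has spectrum $|M|^2$. Its innovations $y^*$ have variance $\sigma^2$, generate the same past as $o$, and satisfy $My^*=\sigma o$. Thus $u^*=y^*-w$ is a stationary realization of (4.1).

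**Theorem 5.2:** Let $0<\beta<1$ and $s>0$, and write $K=\sum_j\beta^jm_j^2$. The equations
$$\sum_{j\ge0}\beta^jm_jc_{j+k}=(K/\sigma)g_k\qquad(k\ge0)\tag{5.2}$$
have a solution $C\in H^2$. For any solution, if $u^*$ has been used at all negative times, continuing with $u^*$ maximizes $J_\infty$ over all policies with $\sum_{t\ge0}\beta^tEu_t^2<\infty$.

*Proof:* For any continuation, put $e=\nu-y^*$. Then $e_t$ is $\mathcal F_t$-measurable and vanishes for $t<0$. Square the identity $M\nu=\sigma o+Me$, and use the orthogonality of each of the sequences $\nu$ and $y^*$. With sums over $t\ge0$,
$$K\sum\beta^t(E\nu_t^2-\sigma^2)=\sum\beta^tE(Me)_t^2+2\sigma\sum\beta^tE\Big[e_t\sum_{j\ge0}\beta^jm_jo_{t+j}\Big].$$
Since $E[o_{t+j}|\mathcal F_t]=\sum_{k\ge0}c_{j+k}v_{t-k}$, equation (5.2) turns the last term into $2K\sum\beta^tE[e_tx_t]$. If $J_\infty^*$ is the payoff of $u^*$, (2.2) yields
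$$2(J_\infty^*-J_\infty)=\sum\beta^t\big[K^{-1}E(Me)_t^2+E\hat u_t^2\big]\ge0.$$
This proves optimality. The argument does not use the normalization of $G$.

For existence, write $1/M=\sum b_jz^j$. Equation (5.2) is equivalent to $C=T(C)$, where
$$T(C)_k=(K/\sigma)\sum_j\beta^jb_jg_{j+k}.$$
The map $C\mapsto\log|M|$ is Lipschitz from $H^2$ to $L^1$. Hence $\log M$ depends continuously on $C$ for locally uniform convergence in the disk. In turn, $T(C)\in H^2$ depends continuously on $\log M$.

Because $|M|\ge s$, we have $\int\big|\log|M|\big|\le\log(\sigma/s)+|\log s|$. By Montel's theorem, $T$ maps each set on which $\sigma$ is bounded into a relatively compact set. In particular, $T$ is continuous and compact.

Suppose that $C=\alpha T(C)$ with $0\le\alpha\le1$. Then $C$ solves (5.2) for $\alpha G$. Comparing its policy with the continuation $u=0$ gives $E(u_t^*)^2\le2\alpha E[x_tu_t^*]$, and so $\sigma^2\le s^2+4\|G\|^2$. The set of all such $C$ is therefore bounded. By Schaefer's theorem [8, Theorem 11.3], a continuous compact map of a Banach space with this property has a fixed point. □

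## VI. Conclusion

In the first-order model, the policy maker's secrets disappear with the monitoring noise. This holds more generally when the predictor of his preferences has gain below one. Above that threshold, no reduction of the noise induces him to disclose them.

The average-payoff results cover every Gaussian spectrum allowed in Section II. Under discounting, two matters remain open. At $h_N=1$ we have determined the limiting value but not the limiting secrecy. We have also not shown that the solution of (5.2) is unique, or that optimal policies approach it from other initial information.

## Appendix

The following standard facts can be found in, or follow directly from, [6].

1) A nonzero $H^p$ function is nonzero almost everywhere on the circle. If its boundary values lie in $L^q$, it belongs to $H^q$. An $H^1$ function is the Poisson integral of its boundary values, and is constant if these are real.

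2) (F. and M. Riesz.) A complex measure on the circle that annihilates $z^k$ for all $k\ge1$ has a density in $H^1$.

3) An outer function with $f(0)>0$ satisfies $\log f(z)=\int\frac{\omega+z}{\omega-z}\log|f(\omega)|$. A nonzero $f\in H^2$ is outer if $1/f\in H^2$, or if $\operatorname{Re}f\ge0$, or if $f$ is rational without zeros in the open disk. The polynomial multiples of an outer $H^2$ function are dense in $H^2$.

4) The Fejér means of a bounded function converge to it boundedly almost everywhere.

5) A function $U\in H^\infty$ is inner if $|U|=1$ almost everywhere on the circle. Since $\int U^k=U(0)^k$, the boundary values of a nonconstant inner function are distributed according to the Poisson kernel at $U(0)$.
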